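# Increasing Information Does Not Guarantee Asymptotically Efficient Bandit Rules

Claude

*Autonomous unpublished manuscript*

## Setup

There are $N$ independent arms. Successive selections of arm $j$ yield iid rewards whose law $P_j$ is an unknown member of a known family $\mathcal P$ of laws on $\mathbb R$ with finite means. Write $\mu(P)$ for the mean of $P$, $\mu_j=\mu(P_j)$, and $C=(P_1,\dots,P_N)$ for the configuration.

Fix $1\le m<N$. A rule $\Phi$ selects $m$ distinct arms at each time, using past rewards and possibly randomization. Let $T^j(t)$ count the selections of arm $j$ up to time $t$. With $\mu_{\sigma(1)}\ge\dots\ge\mu_{\sigma(N)}$, the *regret* is

$$R(t,C,\Phi)=t\sum_{j=1}^m\mu_{\sigma(j)}-\sum_{j=1}^N\mu_j\,ET^j(t).\tag{1}$$

Put $\mu^*=\mu_{\sigma(m)}$, and call arm $j$ *worst* if $\mu_j<\mu^*$. The rule is *uniformly good* if $R(t,C,\Phi)=o(t^\alpha)$ for all $C$ and all $\alpha>0$.

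Let $I(Q,P)=\int\log(dQ/dP)\,dQ$ be the Kullback–Leibler number, which is infinite unless $Q\ll P$. In the classical problem $\mathcal P$ consists of laws $P_\theta=f(x,\theta)\nu(dx)$, $\theta\in\mathbb R$. We then write $\mu(\theta)$, $I(\theta,\lambda)$ and $C=(\theta_1,\dots,\theta_N)$. Anantharam and Varaiya [1] use the following conditions.

A1. $\mu(\theta)<\mu(\lambda)$ whenever $\theta<\lambda$.

A2. $I(\theta,\lambda)$ is positive and finite whenever $\theta<\lambda$.

A3. Each $I(\theta,\cdot)$ is continuous on $(\theta,\infty)$.

A4. Each mean $\mu(\lambda)$ is a limit of strictly larger means.

A5. Each $\log f(x,\cdot)$ is concave.

A6. Each $P_\theta$ has finite variance.

Extending Lai and Robbins [3], it is shown in [1,2] that under A1–A4 every uniformly good rule satisfies

$$\liminf_{t\to\infty}\frac{R(t,C,\Phi)}{\log t}\ \ge\ \sum_{j\text{ worst}}\frac{\mu^*-\mu_j}{I(\theta_j,\theta_{\sigma(m)})}.\tag{2}$$

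A rule is *asymptotically efficient* if $R(t,C,\Phi)/\log t$ converges to the right side for every $C$. Such a rule is constructed in [1,2] under A1–A6.

Condition A5 is restrictive, and it concerns the densities, whereas (2) involves only $\mu$ and $I$. As noted in [1],

$$\text{A5}\ \Longrightarrow\ I(\theta,\cdot)\text{ convex on }[\theta,\infty)\ \Longrightarrow\ I(\theta,\cdot)\text{ increasing on }[\theta,\infty).\tag{3}$$

That paper closes with the conjecture that the last property in (3) can replace A5.

We show that the conjecture is false. There is a family satisfying all its hypotheses for which no rule has regret $O(\log t)$ at every configuration. We also show that, under A1–A4, the middle property in (3) is sufficient.

## Existence of asymptotically efficient rules

**Theorem 1.** There is a family $\{P_\theta\}_{\theta\in\mathbb R}$ satisfying A1–A4 and A6 with the following properties.

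(a) $\mu$ is continuous, and each $I(\theta,\cdot)$ is continuous and strictly increasing on the closed half-line $[\theta,\infty)$.

(b) Let $1\le m<N$, and let $\Phi$ be uniformly good. Fix $\theta_2,\dots,\theta_N$, at least $m$ of which are $\ge1$. Then for all $\theta_1\in(0,1)$ outside a set of first category,

$$\limsup_{t\to\infty}\frac{R(t,C,\Phi)}{\log t}=\infty.$$

In particular, no rule has $R(t,C,\Phi)=O(\log t)$ for every $C$.

The conjecture becomes true under any one of the next three conditions.

B1. There is a function $\omega$ with $\omega(h)\downarrow0$ as $h\downarrow0$ such that, for each $\theta$, $I(\theta,\theta+h)=O(\omega(h))$ as $h\downarrow0$. The implied constant may depend on $\theta$ in any way.

B2. The map $\theta\mapsto P_\theta$ is weakly continuous.

B3. All rewards lie in one finite set.

**Theorem 2.** Suppose A1–A4 and one of B1–B3 hold. Then an asymptotically efficient rule exists if and only if each $I(\theta,\cdot)$ is nondecreasing on $(\theta,\infty)$. In particular, such a rule exists if A1–A4 hold and each $I(\theta,\cdot)$ is convex on $[\theta,\infty)$.

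[Note: A6 is not needed. In Theorem 1 we have $I(\theta,\theta+h)\to0$ for every $\theta$. So the common rate $\omega$ in B1 may be arbitrarily slow, but it cannot be omitted.]

Convexity of a second kind serves without any parameter. For a general family put

$$K(Q,y)=\inf\{I(Q,P)\mid P\in\mathcal P,\ \mu(P)>y\},$$

with the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$. Every uniformly good rule obeys the Burnetas–Katehakis form [4] of (2),

$$\liminf_{t\to\infty}\frac{R(t,C,\Phi)}{\log t}\ \ge\ \sum_{j\text{ worst}}\frac{\mu^*-\mu_j}{K(P_j,\mu^*)}.\tag{4}$$

**Theorem 3.** Let $\mathcal P$ be any convex set of laws with finite variances that have densities relative to one $\sigma$-finite measure. Then there is a uniformly good rule for which $R(t,C,\Phi)/\log t$ converges to the right side of (4) for every $C$.

No compactness or closedness is assumed. Examples are the decreasing densities on $[0,1]$, and the finite mixtures of laws from any dominated family with finite variances.

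Efficient rules have mostly been found one model at a time, for instance for exponential families and for rewards with support or moment constraints [4–7]. For $m=1$ and positive $K$, Ramdas [8] recently characterized their existence by the existence of suitable tests. He also gave a class of bounded laws with no efficient rule. In that class logarithmic regret is possible, but the constant in (4) is everywhere discontinuous, which a limit of continuous functions cannot be.

That argument cannot decide the conjecture, because $I$ is lower semicontinuous and hence is a limit of continuous functions. In Theorem 1 the obstruction comes from limit laws outside the family. Category arguments in testing appear in Dembo and Peres [9], and [8, Lemma 5] shows that a limit law can lower the rate of nonasymptotic tests.

The rule used for Theorems 2 and 3 adapts Algorithm 1 of [8] to $m$ plays. The additional work in those theorems is to show that their hypotheses supply the necessary tests.

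We need the usual change of measure [3], in a form that lets one arm have a law outside $\mathcal P$.

**Lemma 1.** Let $\Phi$ be uniformly good. Give the arms other than $j$ fixed laws in $\mathcal P$, and let $y$ be the $m$th largest of their means. Give arm $j$ an arbitrary law $Q$. If $E_QT^j(t)\le c\log t$ for infinitely many $t$, where $c>0$, then $I(Q,P)\ge1/c$ for every $P\in\mathcal P$ with $\mu(P)>y$.

*Proof.* Let $B=\{T^j(t)\le t/2\}$. Along the given times, $\Pr_Q(B)\to1$. When arm $j$ has law $P$, each omission of it costs at least $\mu(P)-y$. Hence $\Pr_P(B)=o(t^{\alpha-1})$ for all $\alpha>0$. The chain rule and the data processing inequality give

$$E_QT^j(t)\,I(Q,P)\ \ge\ \Pr\nolimits_Q(B)\log\frac1{\Pr_P(B)}-\log2.$$

Divide by $\log t$, let $t\to\infty$ along the given times, and let $\alpha\downarrow0$. ∎

Since $R(t,C,\Phi)\ge\sum_{j\text{ worst}}(\mu^*-\mu_j)ET^j(t)$, Lemma 1 implies (4).

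## A family with no logarithmic rule

The idea is as follows. To each rational $\rho_k\in(0,1)$ we attach a statistic whose mean is the same for all $\theta\le2$. As $\theta\uparrow\rho_k$, this mean is carried by ever rarer events, and it almost vanishes under the limit law $Q_k$. The law $P_{k+3}$ nearly copies $Q_k$, but it suppresses the statistic exponentially. It is therefore far from every $P_\theta$ with $\theta\le2$, and close to $Q_k$. The difficulty is to arrange this while keeping every $I(\theta,\cdot)$ continuous and increasing.

An observation will encode two independent objects: a vector $\xi=(\xi_s)$ of independent Poisson variables with intensities $a_s(\theta)$, and a mark $Z$. The index $s$ is either the symbol $*$ or a pair $(k,i)$ with $k\ge1$ and $i\ge0$. The pairs with a given $k$ form *block $k$*.

For summable intensity vectors $a,a'$, the total variation distance between the laws of $\xi$ is at most $\sum_s|a_s-a'_s|$. Their Kullback–Leibler number is $\sum_sd(a_s,a'_s)$, where

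$$d(a,a')=a\log(a/a')-a+a'.$$

**The intensities for $\theta\le2$.** Let $\rho_1,\rho_2,\dots$ list the rationals in $(0,1)$ without repetition. For $k,i\ge1$ put

$$c_k=2^{-k},\qquad w_{ki}=16^{k+i},\qquad \beta_{ki}=\frac{c_k2^{-i}}{w_{ki}},\qquad \gamma_{ki}=\beta_{ki}e^{-w_{ki}},$$

$$\eta_k=\sum_{i\ge1}w_{ki}\gamma_{ki},\qquad \alpha_k=\frac{c_k-\sum_{i\ge1}(\beta_{ki}-\gamma_{ki})}{e-2}.\tag{5}$$

Then $\eta_k\le c_k\exp(-16^{k+1})$ and $0<e\alpha_k<4c_k$.

Let $h_1,h_2,\dots$ be the following partition of unity on $(-\infty,0)$.

- $h_1=1$ on $(-\infty,-1/2]$, and $h_i=1$ on $[-4\cdot4^{-i},-2\cdot4^{-i}]$ for $i\ge2$. Call this interval the *plateau* of $h_i$.
- On $[-2\cdot4^{-i},-4^{-i}]$, $h_i$ falls linearly to $0$ while $h_{i+1}$ rises linearly to $1$.

For $\theta\le2$ set $a_*(\theta)=e^{\min(\theta,1)}$ and, with $i\ge1$,

$$\begin{aligned}
a_{k0}(\theta)&=\alpha_k,& a_{ki}(\theta)&=\gamma_{ki}+(c_k-\eta_k)\,h_i(\theta-\rho_k)/w_{ki}&&\text{if }\theta<\rho_k,\\
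a_{k0}(\theta)&=e\alpha_k,& a_{ki}(\theta)&=\beta_{ki}&&\text{if }\theta\ge\rho_k.
\end{aligned}$$

Write $L_k(\theta)=\sum_{i\ge1}w_{ki}a_{ki}(\theta)$. In both cases

$$L_k(\theta)=c_k\qquad(\theta\le2).\tag{6}$$

Let $a^k$ be the coordinatewise limit of $a(\theta)$ as $\theta\uparrow\rho_k$. Its block $k$ is $(\alpha_k,\gamma_{k1},\gamma_{k2},\dots)$, and its other coordinates are those of $a(\rho_k)$.

**The intensities for $\theta>2$.** Obtain $a(3)$ from $a(2)$ by replacing each $\beta_{ki}$ with $\gamma_{ki}$. For $k\ge1$ put

$$a_{ki}(k+3)=\gamma_{ki}\exp(-25k\,w_{ki}/c_k),\qquad a_{ji}(k+3)=\gamma_{ji}\qquad(i\ge1,\ j>k),\tag{7}$$

and give all other coordinates of $a(k+3)$ their values in $a^k$. Between consecutive integers $\ge2$, interpolate each $\log a_s$ linearly.

A geometric mean is at most the corresponding arithmetic mean. So for every real $\theta$,

$$a_*(\theta)\le e,\qquad a_{k0}(\theta)\le4c_k,\qquad L_k(\theta)\le c_k,\qquad a_{ki}(\theta)\le c_k/w_{ki}.\tag{8}$$

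Thus all the intensity vectors are dominated by one summable vector, and $\xi$ almost surely has finitely many nonzero entries. Put $v_*=v_{k0}=1$ and $v_{ki}=2w_{ki}$. Then (8) gives

$$\sum_sv_sa_s(\theta)\le e+4+2<9.\tag{9}$$

For $\theta\le3$ we have $\gamma_{ki}\le a_{ki}(\theta)\le c_k/w_{ki}$, and the logarithm of the ratio of these bounds is $w_{ki}+i\log2$. Hence

$$|\log a_s(\theta)-\log a_s(\theta')|\le v_s\tag{10}$$

for $s\ne*$ and $\theta,\theta'\le3$. The same holds for $s=*$ when $\theta,\theta'\in[0,3]$. These inequalities extend to the limits $a^k$.

**The mark and the reward.** Let $Z$ be uniform on $(0,M(\theta))$ with probability $b(\theta)$, and zero otherwise, where

$$b(\theta)=\begin{cases}0,&\theta\le1,\\(\theta-1)/6,&1\le\theta\le3,\\1/\theta,&\theta\ge3,\end{cases}\qquad M(\theta)=\begin{cases}1,&\theta\le3,\\ \exp[20(\theta^3-27)],&\theta\ge3.\end{cases}$$

Choose a Borel injection $\psi$ from the set of possible pairs $(\xi,Z)$ into $(0,1/2)$. Given $(\xi,Z)$, let $\Pi$ be Poisson with mean $Z$, and let $S$ be an independent fair sign. Define $P_\theta$ as the law of

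$$X=\xi_*+\Pi+S\,\psi(\xi,Z).$$

The distance from $X$ to the nearest integer determines $(\xi,Z)$, and the law of $X$ given $(\xi,Z)$ does not involve $\theta$. It follows that the family is dominated, and that for $\theta\le\lambda$,

$$I(\theta,\lambda)=D(\theta,\lambda)+J(\theta,\lambda),$$

where

$$D(\theta,\lambda)=\sum_sd(a_s(\theta),a_s(\lambda)),\qquad J(\theta,\lambda)=\mathrm{kl}(b(\theta),b(\lambda))+b(\theta)\log\frac{M(\lambda)}{M(\theta)}.$$

Here $\mathrm{kl}$ is the Kullback–Leibler number of two Bernoulli laws.

All moments of $X$ are finite, and

$$\mu(\theta)=a_*(\theta)+b(\theta)M(\theta)/2.$$

This function is continuous, and it is strictly increasing for $\theta\le3$. For $\theta>3$ the second term has derivative greater than $80$, while $|a_*'|\le e$. Thus A1, A4 and A6 hold.

**Proof of Theorem 1(a).** Fix $\theta$. We show that $I(\theta,\lambda)$ is finite, continuous and strictly increasing in $\lambda\ge\theta$ on each of three closed ranges. This also gives A2 and A3.

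*The range $\lambda\le1$.* Here $J=0$. By (10), each term of $D$ with $s\ne*$ is at most $v_sa_s(\theta)+a_s(\lambda)$. By (8) and (9), the series converges uniformly in $\lambda$.

Let $D_k(\lambda)$ be the contribution of block $k$. It vanishes if $\theta\ge\rho_k$. Otherwise its only possible discontinuity is a jump at $\rho_k$, of size

$$D_k(\rho_k)-D_k(\rho_k-)=\sum_{i\ge1}(\beta_{ki}-\gamma_{ki})-L_k(\theta)+(e-2)\alpha_k.$$

By (5) and (6), this is zero for every $\theta<\rho_k$. Hence $D$ is continuous.

The function $D_k$ is constant to the right of $\rho_k$. On a compact interval to the left of $\rho_k$, only finitely many of its terms vary. Apart from corner points, term $i$ has derivative

$$a_{ki}'(\lambda)\,[1-a_{ki}(\theta)/a_{ki}(\lambda)].$$

If $a_{ki}$ is rising at $\lambda$, it is nondecreasing on $[\theta,\lambda]$, and this derivative is nonnegative. So a negative derivative requires that $a_{ki}$ be falling at $\lambda$ and that $a_{ki}(\theta)<a_{ki}(\lambda)$.

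In that case the whole translated plateau of $h_i$ lies between $\theta$ and $\lambda$. Hence $\lambda-\theta\ge2\cdot4^{-i}$, and also $\lambda>-1/2$. Consequently

$$e^\lambda-e^\theta\ \ge\ e^{-1/2}(1-e^{-1})\min(1,\lambda-\theta)\ \ge\ 4^{-i}/3.$$

The derivative of the term is then at least

$$-c_k4^i/w_{ki}=-32^{-k}4^{-i}\ \ge\ -3\cdot32^{-k}(e^\lambda-e^\theta).$$

At most one coordinate in each block is falling at any $\lambda$. The coordinate $*$ contributes the derivative $e^\lambda-e^\theta$, and $\sum_k3\cdot32^{-k}<1$. Integrating each block's bound and summing shows that $D$ is strictly increasing.

*The range $1\le\lambda\le3$.* Here $J$ is finite, continuous and strictly increasing, because $b$ is strictly increasing and $M=1$. On $[1,2]$, $D$ is constant.

On any interval $[n,n+1]$ with integer $n\ge2$, put $\Delta_s=\log a_s(n+1)-\log a_s(n)$. Then

$$\frac{\partial D}{\partial\lambda}=\sum_s[a_s(\lambda)-a_s(\theta)]\,\Delta_s.\tag{11}$$

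Indeed, $|\Delta_s|$ is at most $v_s$ times a constant depending on $n$, and $a_s(\lambda)\le a_s(n)+a_s(n+1)$. So (9) makes the differentiated series uniformly convergent. Applied to successive intervals, this also shows that $D$ is finite and continuous for all $\lambda\ge\max(\theta,2)$.

On $[2,3]$, expression (11) equals $\sum_k[L_k(\theta)-L_k(\lambda)]$. This is nonnegative, since each $L_k$ is nonincreasing on $(-\infty,3]$.

*The range $\lambda\ge3$.* Let $k+2<\lambda<k+3$. By (7) and (10), $\Delta_s$ is a number of absolute value at most $v_s$, with two corrections:

- add $25(k-1)w_{k-1,i}/c_{k-1}$ if $s=(k-1,i)$ with $i\ge1$;
- subtract $25k\,w_{ki}/c_k$ if $s=(k,i)$ with $i\ge1$.

The first correction is absent when $k=1$. From (9) and (11),

$$\frac{\partial D}{\partial\lambda}\ge-18+\frac{25k}{c_k}[L_k(\theta)-L_k(\lambda)]-\frac{25(k-1)}{c_{k-1}}[L_{k-1}(\theta)-L_{k-1}(\lambda)].$$

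On this interval $L_k(\lambda)\le\eta_k$, and $25k\eta_k/c_k<1$. Using (8) for the last term gives

$$\frac{\partial D}{\partial\lambda}\ge6-25k\,[1-L_k(\theta)/c_k].\tag{12}$$

Since $b'(\lambda)=-\lambda^{-2}$ and $b(\lambda)\le1/3$, we also have

$$\frac{\partial J}{\partial\lambda}\ \ge\ \frac{b'(\lambda)}{1-b(\lambda)}+60\lambda^2b(\theta)\ \ge\ -1+60\lambda^2b(\theta).\tag{13}$$

If $\theta\le2$, then (6), (12) and (13) give $\partial I/\partial\lambda\ge5$. If $2<\theta<\lambda$, then $b(\theta)\ge1/(2\lambda)$, so $\partial I/\partial\lambda\ge5-25k+30\lambda>0$. ∎

**Proof of Theorem 1(b).** Let $Q_k$ be the law of $X$ when the intensities are $a^k$ and $Z=0$. By (8) and dominated convergence,

$$P_\theta\to Q_k\ \text{ in total variation as }\theta\uparrow\rho_k.\tag{14}$$

The vectors $a^k$ and $a(k+3)$ differ only in the coordinates listed in (7), and there $a(k+3)$ is no larger. Since $d(a,a')\le a\log(a/a')$ when $a'\le a$, relations (6), (7) and (10) give

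$$I(Q_k,P_{k+3})\ \le\ \frac{25k\,\eta_k}{c_k}+\sum_{j>k}2c_j+\log\frac{k+3}{k+2}\ \longrightarrow\ 0.\tag{15}$$

Keep $\theta_2,\dots,\theta_N$ fixed, and write $E_\theta$ for expectation when $\theta_1=\theta$. Define

$$H_n=\{\theta\in(0,1)\mid E_\theta T^1(t)\le n\log t\text{ for all }t\ge2\}.$$

Suppose $H_n$ is dense in some open interval. Each $\rho_k$ in that interval is then a limit from the left of points of $H_n$. For fixed $t$, the expectation of $T^1(t)$ is continuous in total variation in the law of arm 1, because at most $t$ of its rewards are used. So (14) gives

$$E_{Q_k}T^1(t)\le n\log t\qquad(t\ge2).$$

When $k+3$ exceeds all of $\theta_2,\dots,\theta_N$, Lemma 1 yields $I(Q_k,P_{k+3})\ge1/n$. The interval contains infinitely many $\rho_k$, so this contradicts (15).

Thus every $H_n$ is nowhere dense. For $\theta_1\in(0,1)$ outside their union, arm 1 is worst and $ET^1(t)/\log t$ is unbounded. Hence $R(t,C,\Phi)/\log t$ is unbounded.

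Finally, a rule with logarithmic regret at every configuration would be uniformly good. The last assertion of the theorem therefore follows from Baire's theorem. ∎

## Construction of efficient rules

Return to a general family, and fix sets $\mathcal P_1\subset\mathcal P_2\subset\cdots$ with union $\mathcal P$. Let $y\in\mathbb R$, $r>0$ and $F\subset\mathcal P$. Call $(y,r,F)$ a *certificate* if, for each $k$ and all sufficiently large $n$, there is a Borel set $A(k,n)\subset\mathbb R^n$ such that

$$\begin{aligned}
P^n(A(k,n))&\le e^{-nr}&&\text{for all }P\in\mathcal P_k\text{ with }\mu(P)>y,\\
Q^n(A(k,n))&\ge1-e^{-\sqrt n}&&\text{for all }Q\in F.
\end{aligned}\tag{16}$$

Suppose a countable list of certificates $(y_i,r_i,F_i)$ is given, with sets $A_i(k,n)$. Put

$$\kappa(Q,y)=\sup\{r_i\mid Q\in F_i,\ y_i<y\},\qquad\sup\emptyset=0.$$

If every law in $\mathcal P$ has finite variance, replace $y_i<y$ by $y_i\le y$ in this definition.

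Let $\hat\mu_j(n)$ be the average of the first $n$ rewards of arm $j$, each clipped to $[-n^{1/6},n^{1/6}]$. Hoeffding's inequality gives, for large $n$,

$$\Pr\{|\hat\mu_j(n)-E\hat\mu_j(n)|>\tfrac12n^{-1/8}\}\le\exp(-n^{1/3}).\tag{17}$$

The bias $E\hat\mu_j(n)-\mu_j$ tends to zero. It is $O(n^{-1/6})$ if the variance is finite.

For $t\ge3$ put

$$p_t=\lceil(\log t)^{1/2}\rceil,\qquad q_t=\lceil(\log t)^4\rceil,\qquad n_i(t)=\lceil(\log t+3\log\log t)/r_i\rceil.$$

Choose integers $k(t)\le\log t$ that increase to infinity so slowly that (16) holds for certificate $i$, with $k=k(t)$ and $n=n_i(t)$, whenever $i\le k(t)$. Say that arm $j$ *passes test $i$ at time $t$* if its first $n_i(t)$ rewards lie in $A_i(k(t),n_i(t))$.

The first two selections are arbitrary. At time $t\ge3$ the rule uses the first step below that applies, breaking ties by arm number.

1. If some arm has fewer than $p_t$ observations, select it with any $m-1$ others.

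2. Call the $m$ arms with the largest $\hat\mu_j(p_t)$ the *leaders*. If some leader has fewer than $q_t$ observations, select the leaders.

3. Let $z=q_t^{-1/8}+\min_l\hat\mu_l(q_t)$, where $l$ ranges over the leaders. A nonleader is *dismissed* at time $t$ if, for some $i\le k(t)$ with $y_i\le z$, it has at least $n_i(t)$ observations and passes test $i$. If some undismissed nonleader has fewer than $q_t$ observations, select it with the $m-1$ leaders having the largest $\hat\mu_l(q_t)$.

4. Select the $m$ undismissed arms with the largest $\hat\mu_j(q_t)$.

**Lemma 2.** For every $C$, this rule has regret $O((\log t)^4)$, and

$$\limsup_{t\to\infty}\frac{R(t,C,\Phi)}{\log t}\le\sum_{j\text{ worst}}\frac{\mu^*-\mu_j}{\kappa(P_j,\mu^*)}.\tag{18}$$

*Proof.* Fix $C$, and choose $\varepsilon>0$ so that distinct means in $C$ differ by more than $2\varepsilon$. Regard all reward sequences as drawn in advance. The regret of a single selection is bounded by a constant depending on $C$.

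First consider step 4. Let $B_t$ be the event that either

- some $\hat\mu_j(q_t)$ differs from $\mu_j$ by more than $\varepsilon$, or
- some arm $j$ passes a test $i\le k(t)$ at time $t$ although $\mu_j>y_i$.

For large $t$ all the $P_j$ belong to $\mathcal P_{k(t)}$. Then (16) and (17) give

$$\Pr(B_t)\le N\exp[-(\log t)^{4/3}]+\frac{N}{t(\log t)^2},$$

which is summable.

Suppose $B_t$ does not occur and $q_t^{-1/8}\le\varepsilon$. For any dismissed arm $j$ and any leader $l$ we have $\mu_j\le z\le\mu_l+2\varepsilon$, and hence $\mu_j\le\mu_l$. So the undismissed arms contain an optimal set of $m$ arms, and step 4 selects such a set. The total expected regret from step 4 is therefore finite.

Each use of steps 1–3 at time $t$ samples an arm with fewer than $q_t$ observations. These steps are thus used at most $Nq_t$ times up to time $t$. This proves the first assertion.

For (18) we may assume that $\kappa(P_j,\mu^*)>0$ for every worst arm. For each such arm choose an index $i(j)$ admitted in the supremum defining $\kappa(P_j,\mu^*)$. Decrease $\varepsilon$ so that $y_{i(j)}<\mu^*-\varepsilon$ whenever $y_{i(j)}<\mu^*$.

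Call a time $t$ *good* if all of the following hold.

- Every $\hat\mu_j(p_t)$ and every $\hat\mu_j(q_t)$ is within $\varepsilon$ of $\mu_j$.
- In the finite variance case, $\hat\mu_j(q_t)+q_t^{-1/8}\ge\mu_j$ for all $j$.
- Every worst arm $j$ has $i(j)\le k(t)$ and passes test $i(j)$ at time $t$.

Let $\tau\ge3$ be the least time after which all times are good. A given sample size $n=n_i(s)$ occurs with at most $r_in$ positive values of $k(s)$, since $k(s)\le\log s\le r_in$. Hence, for large $t$,

$$\Pr(\tau\ge t)\le2N\sum_{n\ge p_t}e^{-n^{1/3}}+\sum_{j\text{ worst}}\ \sum_{n\ge n_{i(j)}(t)}r_{i(j)}\,n\,e^{-\sqrt n}.$$

This decreases faster than every power of $1/\log t$, so $Eq_\tau<\infty$. Steps 1–3 up to time $\tau$ therefore contribute finite expected regret.

Now consider times in $(\tau,t]$. Step 1 is used at most $Np_t=o(\log t)$ times. The leaders form an optimal set, so step 2 costs nothing.

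In step 3 the omitted leader has mean $\mu^*$. Regret arises only when the added arm $j$ is worst, and it then equals $\mu^*-\mu_j$. At a good time $z\ge y_{i(j)}$, so arm $j$ is dismissed whenever it has enough observations for test $i(j)$. It is consequently added at most $n_{i(j)}(t)$ times. Altogether,

$$R(t,C,\Phi)\le\sum_{j\text{ worst}}(\mu^*-\mu_j)\,n_{i(j)}(t)+o(\log t).$$

The rule does not depend on the choice of the $i(j)$. Optimizing that choice gives (18). ∎

It remains to find certificates. We use the Donsker–Varadhan formula [11],

$$I(Q,P)=\sup_\phi\Big\{\int\phi\,dQ-\log\int e^\phi\,dP\Big\},\tag{19}$$

where $\phi$ ranges over the bounded continuous functions. It shows that $I$ is weakly lower semicontinuous. The next lemma is a standard compactness argument.

**Lemma 3.** Let $F$ and $G$ be weakly compact sets of laws with $I(Q,P)>r$ for all $Q\in F$ and $P\in G$. For all large $n$ there is a Borel set $A$ with $P^n(A)\le e^{-nr}$ on $G$ and $Q^n(A)\ge1-e^{-\sqrt n}$ on $F$.

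*Proof.* Fix $Q\in F$. For each $P\in G$, formula (19) and the addition of a constant give a $\phi$ with $\int e^\phi dP<1$ and $\int\phi\,dQ>r$. By compactness, a finite set $\Psi_Q$ of these functions serves all $P\in G$.

Choose $\delta_Q>0$ with $\int\phi\,dQ>r+2\delta_Q$ for all $\phi\in\Psi_Q$. These inequalities persist in a neighborhood of $Q$. Finitely many such neighborhoods cover $F$.

Let $A$ be the event that, for one of the finitely many centers $Q$, every $\phi\in\Psi_Q$ has sample average at least $r+\delta_Q$. By Markov's inequality, $P^n(A)\le\sum_Qe^{-n(r+\delta_Q)}$ on $G$. By Hoeffding's inequality, the probability of the complement of $A$ is exponentially small, uniformly on $F$. ∎

**Proof of Theorem 2.** Suppose first that $\Phi$ is asymptotically efficient, and let $\theta<\lambda<\lambda'$. At $C=(\theta,\lambda,\dots,\lambda)$ we have $ET^1(t)/\log t\to1/I(\theta,\lambda)$. Lemma 1 gives $I(\theta,\lambda')\ge I(\theta,\lambda)$. This proves necessity.

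For sufficiency, assume each $I(\theta,\cdot)$ is nondecreasing. Under B1 or B2 we claim that there are compact sets $\Theta_1\subset\Theta_2\subset\cdots$ with union $\mathbb R$, on each of which $\theta\mapsto P_\theta$ is weakly continuous. Under B2 take $\Theta_k=[-k,k]$. Under B1 let $\Theta_k$ be the closure of

$$S_k=\{\theta\in[-k,k]\mid I(\theta,\theta+h)\le k\,\omega(h)\text{ for }0<h\le1/k\}.$$

These sets increase to $\mathbb R$. By Pinsker's inequality, $\theta\mapsto P_\theta$ is uniformly continuous in total variation on $S_k$.

We must check that its continuous extension to $\Theta_k$ agrees with the given family. Let $\theta_n\in S_k$ tend to $\theta$. For terms with $\theta_n>\theta$, B1 at $\theta$ gives $I(\theta,\theta_n)\to0$. For terms with $\theta_n<\theta$, membership in $S_k$ gives $I(\theta_n,\theta)\to0$. In both cases $P_{\theta_n}\to P_\theta$ in total variation, which proves the claim.

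Put $\mathcal P_k=\{P_\theta\mid\theta\in\Theta_k\}$. For rational $\lambda_0$, rational $r>0$ and $l\ge1$, the set

$$\{\theta\in\Theta_l\mid\theta<\lambda_0,\ I(\theta,\lambda_0)>r\}$$

is relatively open in $\Theta_l$, by lower semicontinuity. It is therefore a countable union of compact sets. Let $F$ be the set of laws corresponding to one of them, and let

$$G=\{P_\lambda\mid\lambda\in\Theta_k,\ \lambda\ge\lambda_0\}.$$

Both sets are weakly compact, and monotonicity gives $I>r$ on $F\times G$. By Lemma 3 and A1, $(\mu(\lambda_0),r,F)$ is a certificate.

Under B3, let $\Gamma_k$ be the set of all laws on the finite reward set whose nonzero masses are at least $1/k$. It is compact. The map $I:\Gamma_l\times\Gamma_k\to[0,\infty]$ is continuous, because supports are locally constant there. Take $\mathcal P_k=\mathcal P\cap\Gamma_k$ and

$$F=\{P_\theta\in\mathcal P_l\mid\theta<\lambda_0,\ I(\theta,\lambda_0)\ge r+1/l\},\qquad G=\{P_\lambda\in\mathcal P_k\mid\lambda\ge\lambda_0\}.$$

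The inequality $I\ge r+1/l$ on $F\times G$ passes to the closures. Applying Lemma 3 to them again makes $(\mu(\lambda_0),r,F)$ a certificate.

In each case we have countably many certificates. If $\theta<\lambda$ and $0<r<I(\theta,\lambda)$ is rational, A3 gives a rational $\lambda_0\in(\theta,\lambda)$ with $I(\theta,\lambda_0)>r$. Hence $\kappa(P_\theta,\mu(\lambda))\ge I(\theta,\lambda)$. Lemma 2 and (2) show that the rule is asymptotically efficient.

Finally, suppose each $I(\theta,\cdot)$ is convex on $[\theta,\infty)$. It vanishes at $\theta$, so it is nondecreasing and satisfies $I(\theta,\theta+h)\le hI(\theta,\theta+1)$ for $0<h\le1$. Thus B1 holds with $\omega(h)=h$. ∎

**Proof of Theorem 3.** Take $\mathcal P_k=\mathcal P$ for all $k$, and take the dominating measure $\nu$ to be a probability measure. If $\mathcal P$ has a largest mean $\bar y$, then $(\bar y,r,\mathcal P)$ is a certificate for every positive integer $r$, with $A=\mathbb R^n$. Since variances are finite, these certificates give $\kappa(Q,\bar y)=\infty$.

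Now let $Q\in\mathcal P$, and suppose some $P^+\in\mathcal P$ has mean greater than $y$. Choose $\delta\in(0,1)$ so that $W=(1-\delta)P^++\delta Q$ has mean greater than $y$. For $\varepsilon\in(0,1)$, choose a rational $y'<y$ with $(1-\varepsilon)y'+\varepsilon\mu(W)>y$.

Let $G=\{P\in\mathcal P\mid\mu(P)>y'\}$. For $P\in G$ the law $\tilde P=(1-\varepsilon)P+\varepsilon W$ belongs to $\mathcal P$ and has mean greater than $y$. Thus

$$I(Q,\tilde P)\ge K(Q,y),\qquad dQ/d\tilde P\le1/(\varepsilon\delta).$$

We now use a minimax argument of the kind behind the reverse information projection; see [10]. Consider

$$\Lambda(g,P)=\int\log g\,dQ-\int g\,d\tilde P+1,\qquad\varepsilon\le g\le\varepsilon+1/(\varepsilon\delta),\quad P\in G.$$

The allowed functions $g$ form a weakly compact convex subset of $L^2(\nu)$. On that set $\Lambda(\cdot,P)$ is concave and norm continuous, hence weakly upper semicontinuous. On the convex set $G$, $\Lambda(g,\cdot)$ is affine and continuous in total variation. Under these conditions Sion's theorem [12] states that $\max_g\inf_P\Lambda=\inf_P\max_g\Lambda$.

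For each $P$, the choice $g=\varepsilon+dQ/d\tilde P$ gives $\Lambda\ge K(Q,y)-\varepsilon$. Hence a single $g$ achieves this bound for all $P\in G$. Put $u=\sup_{P\in G}\int g\,d\tilde P$ and $\phi=\log[(1-\varepsilon)g/u]$. The function $\phi$ is bounded, and since $\log u\le u-1$,

$$\int e^\phi\,dP\le1\quad(P\in G),\qquad\int\phi\,dQ\ge K(Q,y)-\varepsilon+\log(1-\varepsilon).$$

Given a rational $r\in(0,K(Q,y))$, take $\varepsilon$ so small that $\int\phi\,dQ>r$. Let $F$ be the set of $Q'\in\mathcal P$ with $\int\phi\,dQ'>\frac12(r+\int\phi\,dQ)$. Let $A$ be the event that the sample average of $\phi$ is at least $r$. Markov's and Hoeffding's inequalities show that $(y',r,F)$ is a certificate.

The set $F$ contains $Q$ and is relatively open in $\mathcal P\subset L^1(\nu)$, which is a separable metric space. For each rational pair $(y',r)$, countably many of these sets therefore have the same union as all of them. The resulting countable list has $\kappa(P_j,\mu^*)\ge K(P_j,\mu^*)$ for every worst arm of every configuration. Lemma 2 and (4) complete the proof. ∎

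## Final remarks

The family in Theorem 1 jumps at the rationals in $(0,1)$, although every $I(\theta,\cdot)$ is continuous on $[\theta,\infty)$. Theorem 2 shows that any counterexample must be discontinuous. The rewards are also unbounded. This is necessary for so strong a failure, since upper confidence rules have logarithmic regret when the rewards lie in a known bounded interval.

The example bears out the insistence in [1] on performance at every configuration. Given an atomless prior on $(0,1)$, choose countably many compact sets of irrationals whose union has full measure. The family is continuous on each of them and on $[1,\infty)$. Form certificates from these sets as in the proof of Theorem 2, with $\lambda_0>1$ and $\mathcal P_k=\{P_\theta\mid\theta\le k\}$. Lemma 2 then gives one uniformly good rule that attains (2) at $(\theta,2,\dots,2)$ for almost every $\theta$. By Theorem 1, the same rule has unbounded $R/\log t$ for a residual set of $\theta\in(0,1)$.

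We have not found a condition on $\mu$ and $I$ alone that is necessary and sufficient for all families satisfying A1–A4, and we do not know whether one exists. Markovian arms have not been treated.

## References

[1] Anantharam, V. and P. Varaiya, "Asymptotically efficient rules in multiarmed bandit problems," *Proc. 25th IEEE Conf. on Decision and Control*, Athens, Dec. 1986.

[2] Anantharam, V., P. Varaiya and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I: I.I.D. rewards," *IEEE Trans. Automat. Control*, vol. 32, 1987, 968–976.

[3] Lai, T.L. and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985, 4–22.

[4] Burnetas, A.N. and M.N. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Adv. Appl. Math.*, vol. 17, 1996, 122–142.

[5] Cappé, O., A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz, "Kullback–Leibler upper confidence bounds for optimal sequential allocation," *Ann. Statist.*, vol. 41, 2013, 1516–1541.

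[6] Honda, J. and A. Takemura, "Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards," *J. Mach. Learn. Res.*, vol. 16, 2015.

[7] Agrawal, S., S. Juneja and W.M. Koolen, "Regret minimization in heavy-tailed bandits," *Proc. 34th Conf. on Learning Theory*, 2021.

[8] Ramdas, A., "Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values," arXiv:2612.15875, 2026.

[9] Dembo, A. and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, 1994, 106–117.

[10] Larsson, M., A. Ramdas and J. Ruf, "The numeraire e-variable and reverse information projection," *Ann. Statist.*, vol. 53, 2025.

[11] Dupuis, P. and R.S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, New York, Wiley, 1997.

[12] Sion, M., "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958, 171–176.
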